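# Positivity and Conditioning of Shanno's Quasi-Newton Family from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanno introduced a family of quasi-Newton updates depending on a scalar $t$. For a positive definite current matrix and an exact line search with step length $\alpha>0$, he showed that the update is positive definite when $t>(\alpha-1)/\alpha$, that its quadratic form is nondecreasing in $t$ on this range, and that it tends to the matrix now called the BFGS update. This paper reads all three results from one scalar identity. The identity is derived in a few lines from the definition of the family, and the only inequality needed is that of Cauchy and Schwarz.

**I. Introduction.** A quasi-Newton method for minimizing a differentiable function $f$ of $n$ variables moves through the points

$$x^{(k+1)}=x^{(k)}-\alpha^{(k)}H^{(k)}g^{(k)}, \tag{1}$$

where $g^{(k)}=\nabla f(x^{(k)})$ and the symmetric matrix $H^{(k)}$ stands in for the inverse Hessian. Shanno [1] gave a rule for passing from $H^{(k)}$ to $H^{(k+1)}$ which contains a parameter $t$. It includes the symmetric rank-one rule at $t=0$ and the Davidon-Fletcher-Powell (DFP) rule [2] at $t=1$.

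His main result, Theorems 2–4 of [1], assumes a positive definite $H^{(k)}$ and an exact line search with $\alpha^{(k)}>0$. It says that on the range $t>(\alpha^{(k)}-1)/\alpha^{(k)}$ the new matrix is positive definite and nondecreasing in $t$, with an explicit limit as $t\to\infty$. His proofs invert the update, introduce matrix square roots, construct a conjugate basis, and differentiate in $t$. The range of the parameter was studied further by Shanno and Kettler [3].

The shortest earlier route known to us rewrites the family in Broyden's form [4], [5], as the DFP matrix plus a multiple of a fixed rank-one matrix. An account is in [6, Section 6.3], and a recent monotonicity proof of this kind is [7, Lemma 2.1]. For the limiting BFGS matrix alone there is a much shorter proof of positivity. It uses a product formula for that matrix to split a vector into a multiple of the gradient difference and a part orthogonal to the step; see [6, Section 6.1] and [8, Lemma 2.1].

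This paper applies that splitting directly to Shanno's formula. No product formula is needed, because the secant equation alone removes the cross term. The parameter then survives in a single denominator, from which positivity, monotonicity and the limit can all be read. The theorems are Shanno's and keep his numbering. Section II fixes the notation and, for completeness, proves his theorem on quadratic termination, which is not used later. Sections III and IV prove the main result, and Section V compares the proof with earlier ones.

**II. The Family of Approximating Matrices.** Consider one step, and write $H,\alpha,g,g_+$ for $H^{(k)},\alpha^{(k)},g^{(k)},g^{(k+1)}$. A prime denotes transposition. The step $\sigma$ and the gradient difference $y$ satisfy

$$\sigma=-\alpha Hg,\qquad y=g_+-g,\qquad \sigma'g_+=0. \tag{2}$$

The last equation is all that we use of the exact line search. The family [1, Eq. (19)] is $H^{(k+1)}=H_t$, where

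$$H_t=H+t\,\frac{\sigma\sigma'}{c}+\frac{ww'}{w'y},\qquad c=\sigma'y,\qquad w=(1-t)\sigma-Hy. \tag{3}$$

Whenever the two denominators are nonzero, $H_t$ is symmetric and satisfies the secant equation

$$H_ty=Hy+t\sigma+w=\sigma. \tag{4}$$

The following proof is the induction of Fletcher and Powell [2], arranged as a count of dimensions (compare [9]). We claim no novelty for it.

THEOREM 1. *Let $f$ be quadratic with positive definite Hessian $A$, let $H^{(0)}$ be symmetric, and let the line searches be exact. At each step with $g_+\ne0$, let $t$ be arbitrary, provided that (3) is defined. Then $g^{(k)}=0$ for some $k\le n$.*

*Proof.* Suppose not, and consider the subspaces

$$V_k=\{v:\ H^{(k)}Av=v,\ \ v'g^{(k)}=0\},\qquad 0\le k\le n.$$

Let $k<n$ and $v\in V_k$. Since $y=A\sigma$, we have $y'v=\sigma'Av=-\alpha g'HAv=-\alpha g'v=0$. It follows that $g_+'v=0$ and $w'Av=(1-t)\sigma'Av-y'v=0$, so (3) gives $H_tAv=v$. Thus $V_k\subseteq V_{k+1}$. The vector $\sigma$ lies in $V_{k+1}$ by (2) and (4), but not in $V_k$, since $\sigma'g=-c\neq0$. Hence $V_n$ is the whole space, and $g^{(n)}=0$, a contradiction. ∎

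**III. Positivity of the Matrix $H_t$.** From here on $f$ need not be quadratic. We make the assumptions of [1]:

$$H\text{ is symmetric positive definite},\quad g\ne0,\quad \alpha>0,\quad\text{and (2) holds}. \tag{5}$$

Put $t_0=(\alpha-1)/\alpha$ and $b=g_+'Hg_+\ge0$. By (2), $g'Hg_+=0$. Therefore $c=\alpha g'Hg>0$ and $y'Hy=b+c/\alpha$, and so

$$-w'y=y'Hy+(t-1)c=b+(t-t_0)c. \tag{6}$$

In particular, $H_t$ is defined for every $t>t_0$.

Any vector $z$ can be written as

$$z=\lambda y+u,\qquad \sigma'u=0,$$

by taking $\lambda=\sigma'z/c$. If $M$ is symmetric and $My=\sigma$, then $u'My=0$, and hence

$$z'Mz=\lambda^2c+u'Mu. \tag{7}$$

By (4) this applies to $M=H_t$. The condition $\sigma'u=0$ means that $g'Hu=0$, so $w'u=-g_+'Hu$. Reading $u'H_tu$ from (3) and (6), we obtain

$$\boxed{\;z'H_tz=\lambda^2c+u'Hu-\frac{(g_+'Hu)^2}{b+(t-t_0)c}\;} \tag{8}$$

for every $t$ at which the denominator is nonzero. None of $\lambda,u,b,c$ depends on $t$.

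THEOREM 2. *Under (5), $H_t$ is positive definite for every $t>(\alpha-1)/\alpha$.*

*Proof.* The Cauchy-Schwarz inequality for the inner product defined by $H$ gives $(g_+'Hu)^2\le b\,u'Hu$. The denominator in (8) exceeds $b$. So if $u\neq0$, the fraction is less than $u'Hu$, and $z'H_tz>0$. If $u=0$ and $z\ne0$, then $z'H_tz=\lambda^2c>0$. ∎

**IV. Monotonicity and the Limiting Matrix.** Conditioning is measured in [1] by the smallest eigenvalue, which is to be made as large as possible. Identity (8) settles this question as well.

THEOREM 3. *Under (5), for every vector $z$, the quantity $z'H_tz$ is nondecreasing in $t$ on $t>(\alpha-1)/\alpha$. So is the smallest eigenvalue of $H_t$.*

*Proof.* The fraction subtracted in (8) has a fixed nonnegative numerator and a positive increasing denominator. For the eigenvalue, minimize over unit vectors $z$. ∎

It remains to identify the limit. We give it both in the usual BFGS form and in the form stated in [1].

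THEOREM 4. *Under (5), as $t\to\infty$ the matrix $H_t$ tends to*

$$H_\infty=\Big(I-\frac{\sigma y'}{c}\Big)H\Big(I-\frac{y\sigma'}{c}\Big)+\frac{\sigma\sigma'}{c}. \tag{9}$$

*With $h=y'Hy$ and $r=c/(c+h)$, this matrix is equal to*

$$H+\frac{(\sigma-rHy)(\sigma-rHy)'}{(\sigma-rHy)'y}+(r-1)\frac{Hyy'H}{h}. \tag{10}$$

*Proof.* By (8), $z'H_tz\to\lambda^2c+u'Hu$. This equals $z'H_\infty z$, because $u=(I-y\sigma'/c)z$. The matrices are symmetric, so $H_t\to H_\infty$ by polarization.

Let $M$ be the matrix (10). The definition of $r$ gives $(\sigma-rHy)'y=rc>0$ and $(r-1)/h=-r/c$. Hence $My=Hy+(\sigma-rHy)+(r-1)Hy=\sigma$, and

$$u'Mu=u'Hu+\Big(\frac{r^2}{rc}-\frac rc\Big)(y'Hu)^2=u'Hu.$$

By (7), $z'Mz=z'H_\infty z$ for all $z$, so $M=H_\infty$. ∎

**V. Discussion.** Shanno's auxiliary results also follow from (8). Suppose that $g_+\ne0$ and take $z=g_+$. Then $\lambda=0$ and $u=g_+$, so

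$$g_+'H_tg_+=b-\frac{b^2}{b+(t-t_0)c}. \tag{11}$$

On $t>t_0$ this increases strictly to $b$, which is Lemma 1 of [1]. It vanishes at $t=t_0$ and is negative for $t_0-b/c<t<t_0$, so the bound in Theorem 2 cannot be lowered. The assumption $\alpha>0$, tacit in [1], cannot be dropped either, since $y'H_ty=\alpha g'Hg$.

To see what has been saved, consider the route through Broyden's form. It has four parts.

(a) One expands (3) and collects terms to verify the matrix identity

$$H_t=H_1+\phi\,h\Big(\frac{\sigma}{c}-\frac{Hy}{h}\Big)\Big(\frac{\sigma}{c}-\frac{Hy}{h}\Big)',\qquad \phi=\frac{(t-1)c}{h+(t-1)c}.$$

This gives monotonicity.

(b) One proves that the DFP matrix $H_1$ is positive definite, using the Cauchy-Schwarz inequality and its case of equality. This gives positivity for $t\ge1$.

(c) For $t_0<t<1$ the coefficient $\phi$ is negative. A further argument, by a determinant, a null vector or an eigenvalue calculation, must locate the point at which positivity is lost.

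(d) Another expansion identifies the matrix at $\phi=1$ with (9) or (10).

One may start from the BFGS matrix instead. That shortens (b), but the rank-one term is then subtracted for every finite $t>t_0$, so (c) is needed on the whole range.

In the present proof, (a) is replaced by evaluating (3) on a vector orthogonal to $\sigma$. There the term in $\sigma\sigma'$ vanishes and the numerator of the last term loses its dependence on $t$, so no terms have to be collected. Parts (b) and (c) become one use of the Cauchy-Schwarz inequality, without its case of equality, valid on the whole range. The limit (9) is obtained by deleting the last term of (8). No inverse, square root, determinant, basis or derivative occurs.

The ingredients have earlier sources. The use of the Cauchy-Schwarz inequality goes back to [2], and the splitting of $z$ is the standard one for BFGS [6], [8]. Shanno's proof of his Theorem 3 uses a refinement of this splitting into $n$ conjugate directions, after Theorem 2 and Lemma 1 have been established separately. Coordinates adapted to the step also appear in the study of the Broyden family by Liu and Vander Wiel [10]. What is offered here is the direct derivation of (8) from the secant equation and its use as the entire proof. We have not seen this arrangement elsewhere.
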